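\documentclass[nonacm]{acmart}
\usepackage{enumitem}
\newcommand{\size}{\mathrm{size}}
\newcommand{\sk}{\mathrm{sk}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\test}{\mathit{test}}
\newcommand{\fwd}{\mathit{fwd}}
\newcommand{\live}{\mathit{live}}
\newcommand{\comp}{\mathit{comp}}
\newcommand{\link}{\mathit{link}}

\begin{document}

\title{Harmless and Optimal: A Linear/Quadratic Dichotomy for Materializing Regular Path Queries in Datalog+/-}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Datalog+/- reasoner extends a database to a universal model of tuple-generating dependencies (TGDs) and equality-generating dependencies (EGDs), and then evaluates a union of conjunctive queries (UCQ) on it. EGDs can make this model much smaller: undirected connectivity needs one labelled null per component instead of one fact per connected pair. When introducing harmless EGDs, Bellomarini and Sallinger suggested that this effect could make graph traversals scalable. We determine when it does.

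We consider the queries on edge-labelled graphs that are definable in monadic second-order logic and whose answers are witnessed by trees. They include all nested two-way regular path queries. On graphs with $m$ edges, each such query falls into exactly one of two cases. In the first, monadic Datalog, non-recursive TGDs and harmless keys build, in time $O(m)$, a universal model on which a fixed UCQ returns the answers. In the second, every finite negation-free set of TGDs and EGDs that yields the answers through a fixed UCQ needs universal models with $\Omega(m^2)$ facts in the worst case. The lower bound is unconditional, tight and independent of the chase variant, and it applies to directed reachability. The case is decidable, and deciding it is PSPACE-complete for two-way regular path queries given by automata. For the Skolem chase, we also identify the queries of this class for which the saving requires EGDs, and we prove a quadratic lower bound for directed cycles and strongly connected components.
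\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Let $D$ be a database and $\Sigma$ a set of dependencies. A reasoner based on the \textsc{chase}~\cite{FKMP05} \textit{materializes} a universal model of $D$ and $\Sigma$, after which queries are evaluated without recursion. TGDs add facts to this model and may invent \textit{labelled nulls}. EGDs unify nulls with other values. The size of the model limits what can be done in this way, since a quadratic number of facts is out of reach on a large graph.

Bellomarini and Sallinger~\cite{BeSa21} introduced \textit{harmless} EGDs, whose only effect is to take a homomorphic image of what the TGDs produce. They close their paper by proposing that unification could replace transitive closure in scalable traversals of knowledge graphs. The following rules, patterned on their clustering examples, show why this is attractive.

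\begin{example}
\label{ex:intro}
\begin{align*}
\mathit{pipe}(x,y) \to \exists z~\mathit{net}(x,z), \mathit{net}(y,z) \tag{$\sigma_1$}\\
\mathit{net}(x,z), \mathit{net}(x,z') \to z=z' \tag{$\eta_1$}
\end{align*}
\textit{The two ends of a pipe lie in a common network ($\sigma_1$), and no junction lies in two networks ($\eta_1$).~$\blacksquare$}
\end{example}

With $m$ pipes the chase has $O(m)$ facts. The query $Q(x,y)\leftarrow \mathit{net}(x,z),\mathit{net}(y,z)$ returns all connected pairs, of which there may be quadratically many. Now ask instead whether $y$ lies \textit{downstream} of $x$. The textbook rules materialize every such pair. Could other rules do better? They might invent nulls that summarize many paths, use predicates of any arity, interleave TGDs and EGDs freely, and finish with a long cyclic query. We prove that none of this helps. For a broad class of traversals, we also prove that whenever any rules are subquadratic, rules like those of Example~\ref{ex:intro} are linear.

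\medskip\noindent\textbf{Contribution}. A \textit{program} is a finite set of TGDs and EGDs, without negation or built-in predicates, followed by a fixed UCQ. A \textit{traversal query} is a graph query that is definable in monadic second-order logic (MSO) and whose answers are witnessed by trees.

\begin{enumerate}[leftmargin=5mm]
\item We prove \textbf{a dichotomy for traversal queries} (Theorem~\ref{th:main}). If the query is \textit{zigzag-closed}, warded TGDs and harmless keys materialize it in linear time. Otherwise every program for it needs $\Omega(m^2)$ facts, and plain Datalog attains this bound. Harmless keys are therefore optimal, up to a constant factor, for every traversal query.

\item The \textbf{lower bound holds for all universal models} (Theorem~\ref{th:zigzag}), including cores. It needs no complexity assumption and no restriction to a fragment. It also reaches beyond traversal queries: the directed path query of any infinite language needs quadratic size.

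\item The \textbf{dichotomy is decidable}. For two-way regular path queries given by automata, the decision problem is \textsf{PSPACE}-complete (Theorem~\ref{th:decide}).

\item We prove two further results \textbf{for the Skolem chase only}. Without EGDs, a traversal query can be subquadratic only if the vertices of each answer are at bounded distance (Theorem~\ref{th:noegd}). Even with arbitrary EGDs, detecting a directed cycle and computing strongly connected components need $\Omega(m^2)$ facts (Theorem~\ref{th:scc}).
\end{enumerate}

\medskip\noindent\textbf{Overview}. Section~\ref{sec:preliminaries} fixes the setting. Section~\ref{sec:traversals} discusses earlier work and states the dichotomy. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} constructs the linear programs. Section~\ref{sec:skolem} treats the Skolem chase, and Section~\ref{sec:conclusion} concludes.

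\section{Preliminaries}
\label{sec:preliminaries}

\noindent\textbf{Relational foundations}.
An \textit{instance} is a set of facts over constants and labelled nulls. Distinct constants denote distinct values. Fix a finite set $A$ of binary predicates, the \textit{labels}. A \textit{graph} is a finite non-empty set of null-free facts over $A$. Its facts are \textit{edges} and its constants are \textit{vertices}. A graph is a \textit{tree} if its underlying undirected multigraph is a tree.

Rules and queries may mention constants, which we never use as vertices. A \textit{homomorphism} is a map on terms that preserves facts and fixes these rule constants. It may move vertices, unless we say that it fixes all constants.

\medskip\noindent\textbf{Dependencies and programs}.
A TGD has the form $\phi(\mathbf x)\to\exists\mathbf z~\psi(\mathbf y,\mathbf z)$ with $\mathbf y\subseteq\mathbf x$, and an EGD has the form $\phi(\mathbf x)\to x_i=x_j$. Here $\phi$ and $\psi$ are conjunctions of atoms. A \textit{program} $\Pi=(\Sigma,Q)$ consists of a finite set $\Sigma$ of TGDs and EGDs over any schema that extends $A$, and a UCQ $Q$. In each disjunct of $Q$, every answer variable occurs in an atom. We write $\kappa$ for the largest number of atoms in a rule body or a disjunct of $Q$.

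A $k$-ary \textit{query} $q$ assigns to each graph $D$ a set $q(D)$ of $k$-tuples of vertices. The program $\Pi$ \textit{computes} $q$ if, for every graph $D$, the set $D\cup\Sigma$ has a model and $q(D)$ is the set of tuples that $Q$ returns on all its models.

The EGDs of $\Sigma$ are \textit{harmless}~\cite{BeSa21} if two conditions hold for every database. If the chase fails, the chase under the TGDs alone violates an EGD. If it does not fail, its result is an image of the chase under the TGDs alone, by a homomorphism that fixes all constants. About wardedness~\cite{GoPi15} we need only that TGDs are warded if no position of their body predicates can receive a null.

\medskip\noindent\textbf{Universal models}.
A model of $D\cup\Sigma$ is \textit{universal} if it maps to every model by a homomorphism that fixes all constants. If $\Pi$ computes $q$, the null-free answers to $Q$ on any universal model are exactly $q(D)$. A \textit{core} for $D$ is a finite universal model with the fewest facts. We put
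\[
\size_\Pi(m)=\max_{|D|\le m}\ \min\{\,|U| : U \text{ is a universal model of } D\cup\Sigma\,\},
\]
which may be infinite. Every terminating chase returns a universal model. A lower bound on $\size_\Pi$ therefore applies to the oblivious, Skolem, restricted and core chase, in any order of execution. We call a function $f$ \textit{subquadratic} if it is not $\Omega(m^2)$, that is, if $\liminf f(m)/m^2=0$.

\medskip\noindent\textbf{The Skolem chase}.
Replace each existential variable by a Skolem term in the variables $\mathbf y$ of its rule~\cite{Mar09}. Derive from $D$ all ground facts and equalities that follow from the resulting rules and the laws of equality, and identify equal terms. We call the result $F(D)$ and put $\sk_\Pi(m)=\max_{|D|\le m}|F(D)|$. A homomorphism $D\to D'$ induces a homomorphism $F(D)\to F(D')$ by substitution inside terms, and this respects composition.

If $J\models\Sigma$, every homomorphism $D\to J$ extends to $F(D)$: interpret the Skolem symbols by witnesses in $J$ and evaluate terms. Hence, if $D\cup\Sigma$ has a model, $F(D)$ identifies no two constants and is a universal model. In particular $\sk_\Pi\ge\size_\Pi$.

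The following facts are standard~\cite{FKP05,DNR08}. We include the proof because our homomorphisms may merge vertices.

\begin{lemma}
\label{lem:lift}
Let $\Pi$ compute $q$.
\begin{enumerate}[label=(\roman*)]
\item If $U$ and $U'$ are universal models for the graphs $D$ and $D'$, every homomorphism $D\to D'$ extends to a homomorphism $U\to U'$. In particular, $q$ is preserved under homomorphisms.
\item An endomorphism of a core that fixes all constants is an automorphism.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), compose $U\to F(D)\to F(D')\to U'$. For (ii), some positive power $e$ of the endomorphism is idempotent. Its image contains $D$ and is part of the core, so it satisfies the EGDs and maps to every model. It satisfies the TGDs, since $e$ fixes a body match in the image and sends its witnesses into the image. By minimality the image is the whole core, so $e$ is the identity.
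\end{proof}

\noindent\textbf{Traversal queries}.
A query $q$ of arity $k\ge1$ is a \textit{traversal query} if some MSO formula defines it on trees and, for every graph $D$,
\[
q(D)=\{\,h(\mathbf t) : T \text{ is a tree},\ \mathbf t\in q(T),\ h:T\to D \text{ is a homomorphism}\,\}.
\]
Such a query is preserved under homomorphisms.

Let $A^\pm$ contain the \textit{letters} $a$ and $a^-$ for each $a\in A$, where $a^-(x,y)$ stands for $a(y,x)$. A \textit{two-way regular path query} (2RPQ) returns the ends of the walks whose label lies in a given regular language over $A^\pm$. Every 2RPQ is a traversal query: reachability is MSO-definable, and a walk is a homomorphic image of a path. Unfolding walks into trees shows the same for nested regular expressions~\cite{PAG10}, for conjunctive queries over such expressions whose atoms form a tree, and for finite unions of these.

\section{Traversing Graphs with EGDs}
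\label{sec:traversals}

We first review what is known about saving space by unification. We then look for the property of a query that makes a saving possible.

\subsection{Prior Work}

Harmless EGDs were developed further, and implemented, by Bellomarini, Benedetto, Brandetti and Sallinger~\cite{BBBS22}, with graph traversals among the applications. The quadratic saving of Example~\ref{ex:intro} also motivates the equivalence relations of Souffl\'e~\cite{NZSS19}, and egglog~\cite{Zha23} combines Datalog with value invention and equality. These works show savings for particular programs. Size bounds for the chase, such as those in~\cite{CGP22}, concern given classes of rules. Koutris and Deep~\cite{KoDe23} classify context-free path queries by the time needed to list their answers, under complexity assumptions. To our knowledge, the smallest materialization over all programs for a given path query has not been determined before.

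In plain Datalog, size is governed by arity, for which lower bounds are classical~\cite{AfCo89}. Arity ceases to measure size once nulls can name tuples. Directed and undirected reachability were separated by Ajtai and Fagin~\cite{AjFa90} for monadic NP, and by Egri, Larose and Tesson~\cite{ELT08} for symmetric Datalog. From the latter work we take the idea that symmetric reasoning confuses a path with one that doubles back. There, symmetry is imposed on the rules. Here it has to be derived from a bound on size.

The closest quantitative results concern \textit{shortcuts}, which are edges added to a directed graph so that all reachable pairs are joined by short paths. Hesse~\cite{Hes03} showed that almost quadratically many may be needed. His argument does not allow new vertices, which correspond to our nulls. Bernstein et al.~\cite{Ber25} showed that new vertices defeat the known hard instances. If no path contains $t$ consecutive new vertices, they prove that some graphs need $m^{1+\Omega(1/t)}$ edges or retain diameter $m^{\Omega(1/t)}$. Our exponent is $2$, whatever the length and shape of the final query. It applies only to structures generated by rules, so it does not settle their conjecture on arbitrary shortcuts.

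\subsection{Beyond Connected Components}

One might expect any directed closure inside a query to force quadratic size. This is not so.

\begin{example}
\label{ex:plants}
\[
r=\mathit{feeds}\cdot\mathit{pipe}^*\cdot\mathit{drains}, \qquad\qquad r'=(r\cdot r^-)^*.
\]
\textit{The query $r$ relates a plant to the outlets that its water reaches. The query $r'$ groups plants that are connected through shared outlets.~$\blacksquare$}
\end{example}

The query $r$ needs quadratic size (Corollary~\ref{cor:directed}). The query $r'$ is defined from $r$ and still has a linear materialization (Corollary~\ref{cor:equivalence}). So the boundary depends on what the query means, and we describe it by an operation on witnesses.

\subsection{Zigzag-Closed Queries}

A \textit{segment} is a tree, or a single vertex, with two distinguished vertices: its source and its target, together called its \textit{ends}. It is a \textit{test} if its ends coincide. We use three operations. The product $SS'$ glues the target of $S$ to the source of a disjoint copy of $S'$. The converse $S^-$ exchanges the ends. The test $\langle S\rangle$ moves the target to the source. We write $1$ for the single vertex and regard letters as one-edge segments. Every segment is a product of letters and tests, and the three operations generate all segments from $1$ and the letters.

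Fix a traversal query $q$. A \textit{marked tree} is a tree $T$ with a $k$-tuple $\mathbf t$ of marked vertices. It is \textit{accepted} if $\mathbf t\in q(T)$. A \textit{piece} of it is a subtree $S$ with two chosen ends, such that every other vertex of $S$ is unmarked and lies only on edges of $S$.

\begin{definition}
\label{def:admissible}
An equivalence $\equiv$ on segments is \textit{admissible} for $q$ if:
\begin{enumerate}[label=(\roman*)]
\item it has finitely many classes and is compatible with the three operations;
\item it separates tests from non-tests, and $1$ from all other segments;
\item replacing a piece of a marked tree by an equivalent segment never changes acceptance.
\end{enumerate}
\end{definition}

An admissible equivalence exists. Let $d\ge2$ bound the quantifier rank of a formula for $q$, and let $S\equiv S'$ if the two segments, with their ends named, satisfy the same MSO sentences of rank $d$. By the composition theorem for MSO~\cite{Mak04}, there are finitely many such types, and the type of two structures glued along named vertices is determined by their types. This gives (i) and (iii), and (ii) is immediate. From now on $\equiv$ is any admissible equivalence, $M$ is its set of classes, and $[S]$ is the class of $S$.

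A \textit{block} of a marked tree $T$ is a piece $E$ with distinct ends such that $EE\equiv E$. The rest of $T$ consists of a part $X$ attached at the source of $E$ and a part $Y$ attached at its target. We write $T=X\cdot E\cdot Y$. Inside angle brackets, $X$ and $Y$ denote unmarked copies, viewed as tests at the vertices where they are attached.

\begin{definition}
\label{def:zigzag}
The query $q$ is \textit{zigzag-closed} if, whenever $X\cdot E\cdot Y$ is accepted and $E$ is a block, the following marked tree is accepted too:
\begin{equation}
\label{eq:zigzag}
X\cdot E\,\langle EY\rangle\,E^-\,\langle E^-X\rangle\,E\cdot Y .
\end{equation}
\end{definition}

The new witness crosses the block forwards, backwards and forwards again. The two tests record that at each turn it could have continued. Undirected connectivity tolerates this change, and directed reachability does not.

\begin{theorem}
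\label{th:main}
For every traversal query $q$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $q$ is zigzag-closed.
\item $q$ is computed by a program made of monadic Datalog rules, TGDs whose head predicates occur in no TGD body, and keys on those predicates. Its TGDs are warded, its keys are harmless, and $F(D)$ has $O(|D|)$ facts and can be built in time $O(|D|)$.
\item $q$ is computed by some program $\Pi$ such that $\size_\Pi$ is subquadratic.
\end{enumerate}
Moreover, every traversal query is computed by a Datalog program of size $O(m^2)$.
\end{theorem}

Clearly (b) implies (c). Section~\ref{sec:lower} shows that (c) implies (a), and Section~\ref{sec:upper} proves the rest. It follows that (a) does not depend on the choice of $\equiv$.

\section{Linear vs Quadratic Materialization}
\label{sec:lower}

The idea of the lower bound is that, in a small model, no fact can depend on both sides of a cut vertex. Otherwise, copying each side many times would multiply the copies of that fact. A core does not record where its nulls came from, so we express dependence through automorphisms. Orbit counting is a familiar source of lower bounds for choiceless computation~\cite{BGS99}. The difficulty here is that a symmetry of the graph extends to the core in no canonical way. Using two different primes lets us work with the extension of a single symmetry.

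\subsection{Symmetries of Small Cores}

Throughout this section, $\Pi=(\Sigma,Q)$ is a program that computes a query $q$.

\begin{lemma}
\label{lem:primes}
Let $p\ne r$ be primes, and let $\alpha,\beta$ be commuting automorphisms of a graph $D$ with $\alpha^p=\beta^r=\mathrm{id}$. Let $C$ be a core for $D$ with fewer than $pr$ facts. Then $\alpha$ and $\beta$ extend to automorphisms $g$ and $h$ of $C$ such that every fact of $C$ is fixed by $g$ or by $h$.
\end{lemma}
\begin{proof}
Extend $\alpha\beta$ to an endomorphism $\gamma$ of $C$ by Lemma~\ref{lem:lift}(i). Since $\gamma^{pr}$ fixes all constants, $\gamma$ is an automorphism by Lemma~\ref{lem:lift}(ii). Let $N=p^ar^bc$ be a multiple of its order, with $a,b\ge1$ and $c$ coprime to $pr$. Choose positive integers $i,j$ with
\[
i\equiv1 \pmod{p^a},\quad i\equiv0 \pmod{r^bc},\qquad j\equiv1 \pmod{r^b},\quad j\equiv0 \pmod{p^ac}.
\]
Then $g=\gamma^i$ extends $\alpha$, and $h=\gamma^j$ extends $\beta$.

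Let $\ell$ be the length of the $\gamma$-orbit of a fact, so $\ell$ divides $N$. If $p\nmid\ell$, then $\ell$ divides $i$ and $g$ fixes the fact. If $r\nmid\ell$, then $h$ fixes it. One of the two cases applies, because $\ell<pr$.
\end{proof}

Note that a map fixes a fact exactly when it fixes each of its arguments.

\subsection{Forced Zigzags}

A \textit{chain with $n$ cuts} is a graph $P=P_0\cup\dots\cup P_n$ in which $P_{i-1}$ and $P_i$ share exactly one vertex $c_i$, and no other two parts share a vertex. Put $P_{<i}=P_0\cup\dots\cup P_{i-1}$ and $P_{\ge i}=P_i\cup\dots\cup P_n$. Let $P'_{<i}$ and $P'_{\ge i}$ be copies of these graphs in which every vertex except $c_i$ is fresh. For $1\le i<j\le n$, define
\[
Z_{ij}=P'_{<j}\ \cup\ P\ \cup\ P'_{\ge i}.
\]
A tuple $\mathbf t$ is \textit{outer} if each entry is either a \textit{left} entry, that is, a vertex of $P_0$ other than $c_1$, or a \textit{right} entry, that is, a vertex of $P_n$ other than $c_n$. The tuple $\mathbf t_{ij}$ replaces left entries by their copies in $P'_{<j}$ and right entries by their copies in $P'_{\ge i}$. To go from a left entry of $\mathbf t_{ij}$ to a right one, we must advance to $c_j$, return to $c_i$, and advance again.

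The next theorem does not assume that $q$ is a traversal query.

\begin{theorem}
\label{th:zigzag}
Suppose that $\size_\Pi$ is subquadratic. Let $P$ be a chain with $n>2^\kappa$ cuts, and let $\mathbf t\in q(P)$ be outer. Then $\mathbf t_{ij}\in q(Z_{ij})$ for some $i<j$.
\end{theorem}
\begin{proof}
Let $W$ be the union of $P$ and all the graphs $P'_{<i}$ and $P'_{\ge i}$. Let $\pi:W\to P$ send copies to their originals, and put $w=|W|$. The function $\size_\Pi$ is non-decreasing and subquadratic, so it is finite everywhere. Let $C$ be a core for $W$.

\smallskip\noindent\textbf{Two endomorphisms for each cut}.
We claim that for each $i$ there are endomorphisms $\lambda_i$ and $\mu_i$ of $C$ such that:
\begin{enumerate}
\item $\lambda_i$ sends the vertices of $P_{<i}$ to their copies in $P'_{<i}$;
\item $\mu_i$ sends the vertices of $P_{\ge i}$ to their copies in $P'_{\ge i}$;
\item every fact of $C$ is fixed by $\lambda_i$ or by $\mu_i$.
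\end{enumerate}

Choose $m\ge8w$ with $\size_\Pi(m)\le m^2/(32w^2)$. Bertrand's postulate gives primes $p,r$ with
\[
\frac m{8w}<p\le\frac m{4w}<r\le\frac m{2w}.
\]
Thus $(p+r)w\le m$ and $\size_\Pi(m)<pr$.

Let $W_L$ consist of $P_{<i}$ and all the copies attached at $c_1,\dots,c_i$. Let $W_R$ consist of $P_{\ge i}$ and the other copies. These two graphs share only $c_i$. Form $W^*$ by gluing $p$ replicas of $W_L$ and $r$ replicas of $W_R$ at $c_i$, where the first replica of each is the original. Then $W\subseteq W^*$ and $|W^*|\le m$. Let $\alpha$ permute the replicas of $W_L$ cyclically, and let $\beta$ do the same for $W_R$. A core $C^*$ for $W^*$ has fewer than $pr$ facts, so Lemma~\ref{lem:primes} gives automorphisms $g$ and $h$ of $C^*$.

Define a homomorphism $\rho:W^*\to W$ as follows. It is the identity on $W$. On every other replica of $W_L$, it applies $\pi$ and then the isomorphism $P\to P'_{<i}\cup P_{\ge i}$. On every other replica of $W_R$, it applies $\pi$ and then the isomorphism $P\to P_{<i}\cup P'_{\ge i}$. All these maps fix $c_i$, so $\rho$ is well defined.

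By Lemma~\ref{lem:lift}(i), the inclusion $W\subseteq W^*$ and the map $\rho$ extend to homomorphisms $\hat\iota:C\to C^*$ and $\hat\rho:C^*\to C$. The composite $\hat\rho\hat\iota$ fixes all constants, so it is an automorphism. Replacing $\hat\iota$ by $\hat\iota(\hat\rho\hat\iota)^{-1}$, we may assume that $\hat\rho\hat\iota=\mathrm{id}$. Put
\[
\lambda_i=\hat\rho\,g\,\hat\iota,\qquad \mu_i=\hat\rho\,h\,\hat\iota .
\]
Properties (1) and (2) follow from the definition of $\rho$. For (3), let $\varphi$ be a fact of $C$. If $g$ fixes $\hat\iota(\varphi)$, then $\lambda_i(\varphi)=\hat\rho\hat\iota(\varphi)=\varphi$. Otherwise $h$ fixes $\hat\iota(\varphi)$, and $\mu_i(\varphi)=\varphi$.

\smallskip\noindent\textbf{Recombining a match}.
Since $\mathbf t\in q(P)\subseteq q(W)$, some disjunct of $Q$ has a match $\theta$ in $C$ with answer $\mathbf t$. Let $B_i$ be the set of atoms of this disjunct whose image under $\theta$ is fixed by $\lambda_i$. As $n>2^\kappa$, there are $i<j$ with $B_i=B_j$. Call this set $B$. The images of the atoms in $B$ are fixed by $\lambda_j$. By (3), the images of the other atoms are fixed by $\mu_i$. Define
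\[
\theta'(z)=\begin{cases}\mu_i\theta(z)&\text{if $z$ occurs in an atom of $B$,}\\ \lambda_j\theta(z)&\text{if $z$ occurs in an atom outside $B$.}\end{cases}
\]
If both cases apply, then $\theta(z)$ is fixed by both $\lambda_j$ and $\mu_i$, so the two values agree. Hence $\theta'$ is a match in $C$.

Let $x$ be an answer variable. If $\theta(x)$ is a left entry, then $\lambda_j$ moves it. So $x$ occurs in no atom of $B$, and $\theta'(x)$ is the copy of $\theta(x)$ in $P'_{<j}$. If $\theta(x)$ is a right entry, then $\mu_i$ moves it. So $x$ occurs only in atoms of $B$, and $\theta'(x)$ is its copy in $P'_{\ge i}$. Therefore $\mathbf t_{ij}\in q(W)$. Folding all the other copies onto $P$ is a homomorphism $W\to Z_{ij}$ that fixes $\mathbf t_{ij}$, and the theorem follows.
\end{proof}

When $P$ is a tree, the proof uses the size bound only on trees whose diameter does not depend on $m$. Neither density nor growing depth is needed for hardness.

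\begin{corollary}
\label{cor:directed}
Let $L\subseteq A^*$ be any infinite language. Every program $\Pi$ that computes the pairs joined by a directed walk with label in $L$ has $\size_\Pi(m)=\Omega(m^2)$. This applies in particular to transitive closure.
\end{corollary}
\begin{proof}
Take a word of $L$ with more than $2^\kappa+1$ letters. Let $P$ be the directed path that spells it, cut at all its inner vertices, and let $\mathbf t$ be its pair of ends. In $Z_{ij}$, a directed walk from the first entry of $\mathbf t_{ij}$ stays within $P'_{<j}\cup P_{\ge j}$, so it misses the second entry. By Theorem~\ref{th:zigzag}, $\size_\Pi$ is not subquadratic.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, (c)$\Rightarrow$(a)]
Let $X\cdot E\cdot Y$ be accepted, with $E$ a block, and let $n>2^\kappa$. The tree $P=X\cdot E^{n+1}\cdot Y$ is accepted because $E^{n+1}\equiv E$. Cut it between consecutive copies of $E$. The ends of $E$ are distinct, so this is a chain with $n$ cuts whose marks form an outer tuple. Theorem~\ref{th:zigzag} gives $1\le i<j\le n$ such that the following tree is accepted:
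\[
Z_{ij}=X\cdot E^{j}\,\langle E^{n+1-j}Y\rangle\,(E^{j-i})^-\,\langle (E^{i})^-X\rangle\,E^{n+1-i}\cdot Y .
\]
All exponents are positive, so each power of $E$ is equivalent to $E$. By admissibility, the tree~\eqref{eq:zigzag} is accepted.
\end{proof}

\section{Query Answering with Harmless Keys}
\label{sec:upper}

We now cut every witness into boundedly many pieces, and show that a zigzag-closed query lets us evaluate each long piece by undirected connectivity.

\subsection{Dissecting a Witness}

For a vertex $u$ of a marked tree $T$, let $T_u$ be the test formed by an unmarked copy of all of $T$ with both ends at $u$. A block from $u$ to $v$ is \textit{uniform} if $T_u\equiv T_v$. A \textit{dissection} of $T$ is a partition of its edges into pieces, each of which is a letter, a test or a uniform block. The ends of the pieces are its \textit{joints}. Every marked vertex is a joint.

\begin{lemma}
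\label{lem:dissect}
There is a number $K$, computable from $k$ and $|M|$, such that every marked tree has a dissection with at most $K$ pieces.
\end{lemma}
\begin{proof}
Take the smallest subtree that contains the marks. Split it at the marks and at its vertices of degree at least three. There are at most $2k$ such vertices and at most $2k$ resulting paths. What hangs off the subtree at each of these vertices is one test.

Let $v_0,\dots,v_\ell$ be one of the paths. Its $i$-th \textit{step} is the edge from $v_{i-1}$ to $v_i$, followed, if $i<\ell$, by the test that hangs at $v_i$. Let $S_{ij}$ be the product of the steps $i+1,\dots,j$. This is a piece of $T$. Factor $S_{0\ell}$ into as few factors $S_{ij}$ as possible, each a single step or a uniform block. Colour each pair $i<j$ of factor boundaries by $([S_{ij}],[T_{v_i}],[T_{v_j}])$.

Suppose that $i<j<l$ is a monochromatic triangle. Then $S_{il}=S_{ij}S_{jl}\equiv S_{il}S_{il}$ and $T_{v_i}\equiv T_{v_j}\equiv T_{v_l}$. So $S_{il}$ is a uniform block that could replace at least two factors, contrary to minimality. By Ramsey's theorem, the number of factors is bounded in terms of $|M|$. Each factor contributes at most two pieces.
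\end{proof}

Let $E_1,\dots,E_b$ be edge-disjoint uniform blocks of $T$, where $E_i$ runs from $u_i$ to $v_i$. For $\mathbf n\in\mathbb N^b$, let $T(\mathbf n)$ be the marked tree obtained by replacing each $E_i$ with
\[
E_i\,(T_{v_i}\,E_i^-\,T_{u_i}\,E_i)^{n_i}.
\]

\begin{lemma}
\label{lem:iterate}
If $q$ is zigzag-closed and $T$ is accepted, then every $T(\mathbf n)$ is accepted.
\end{lemma}
\begin{proof}
We have $T(\mathbf 0)=T$. Suppose that $T(\mathbf n)$ is accepted. We show that $n_i$ can be increased by one. Sending copies to their originals is a homomorphism $\pi:T(\mathbf n)\to T$. The last copy of $E_i$ in the $i$-th replacement is a block of $T(\mathbf n)$, and $\pi$ sends its ends to $u_i$ and $v_i$. Write $T(\mathbf n)=X\cdot E_i\cdot Y$ at this block. Zigzag closure shows that
\[
X\cdot E_i\,\langle E_iY\rangle\,E_i^-\,\langle E_i^-X\rangle\,E_i\cdot Y
\]
is accepted. The map $\pi$ gives homomorphisms $\langle E_iY\rangle\to T_{u_i}$ and $\langle E_i^-X\rangle\to T_{v_i}$ that preserve ends. Since $q$ is preserved under homomorphisms, $X\cdot E_i\,T_{u_i}\,E_i^-\,T_{v_i}\,E_i\cdot Y$ is accepted. As $T_{u_i}\equiv T_{v_i}$, we may exchange these two tests. The result is $T(\mathbf n)$ with $n_i$ increased by one.
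\end{proof}

\subsection{The Linear Program}

\noindent\textbf{Tests}. For all letters $\ell$ and all classes $\sigma,\tau$ of tests, we use the monadic Datalog rules
\begin{align}
\ell(x,y)&\to\test_1(x),\label{r:t1}\\
\ell(x,y),\test_\sigma(y)&\to\test_{\langle\ell\sigma\rangle}(x),\\
\test_\sigma(x),\test_\tau(x)&\to\test_{\sigma\tau}(x),\label{r:t3}
\end{align}
where subscripts are evaluated in $M$. By induction on derivations and on tests, $\test_\sigma(v)$ is derived exactly when some test of class $\sigma$ maps to $D$ with its ends sent to $v$.

A \textit{move} $\nu(x,y)$ is either an atom $\ell(x,y)$, of value $[\ell]$, or an atom $\test_\sigma(x)$, of value $\sigma$. In the second case $y$ is the same variable as $x$. We write $s\nu$ for the product of $s\in M$ and the value of $\nu$. The value of a sequence of moves is the product of their values. Since segments are products of letters and tests, a sequence of value $e$ leads from $u$ to $v$ exactly when some segment of class $e$ maps to $D$ with its ends sent to $u$ and $v$.

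\medskip\noindent\textbf{Blocks}. Fix a class $\tau$ of tests and a class $e$ of non-tests. Let $R_{\tau,e}$ contain the pairs $(u,v)$ such that $\test_\tau(u)$ and $\test_\tau(v)$ hold and a sequence of moves of value $e$ leads from $u$ to $v$. This relation may be quadratic, and we do not materialize it. Instead, for all $s\in M$ and all moves $\nu$, we use the following rules. The predicates $\fwd$, $\live$ and $\comp$ are private to the pair $(\tau,e)$.
\begin{align}
\test_\tau(x)&\to\fwd_1(x)\label{r:f1}\\
\fwd_s(x),\nu(x,y)&\to\fwd_{s\nu}(y)\\
\fwd_e(x),\test_\tau(x)&\to\live_e(x)\\
\fwd_s(x),\nu(x,y),\live_{s\nu}(y)&\to\live_s(x)\label{r:l2}\\
\live_s(x),\nu(x,y),\live_{s\nu}(y)&\to\exists z~\comp_s(x,z),\comp_{s\nu}(y,z)\label{r:ex}\\
\comp_s(x,z),\comp_s(x,z')&\to z=z'\label{r:key}
\end{align}
The last two rules are those of Example~\ref{ex:intro}, applied to a product of $D$ with $M$. We abbreviate
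\[
\link_{\tau,e}(x,y)\ =\ \exists z~\test_\tau(x),\comp_1(x,z),\comp_e(y,z),\test_\tau(y).
\]

\begin{lemma}
\label{lem:link}
Let $R=R_{\tau,e}$. On $F(D)$ we have $R\subseteq\link_{\tau,e}\subseteq R\,(R^{-1}R)^*$.
\end{lemma}
\begin{proof}
Consider the directed graph on the pairs $(v,s)$, with $v$ a vertex and $s\in M$, that has an arc from $(u,s)$ to $(v,s\nu)$ whenever $\nu(u,v)$ holds. If $\test_\tau(v)$ holds, call $(v,1)$ \textit{initial} and $(v,e)$ \textit{final}. Rules \eqref{r:f1}--\eqref{r:l2} derive $\live_s(v)$ exactly when $(v,s)$ lies on a directed walk from an initial node to a final node. Let $H$ be the subgraph induced by these nodes. Each of them lies on an arc of $H$, since $e\ne1$.

Rule~\eqref{r:ex} gives the two ends of each arc a common null, and rule~\eqref{r:key} merges the nulls at each node. So two nodes have the same null exactly when they lie in the same weakly connected component of $H$. A pair $(u,v)$ belongs to $R$ exactly when $(u,1)$ is initial, $(v,e)$ is final, and a directed walk of $H$ leads from the first to the second. This proves the first inclusion.

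Call two initial nodes \textit{related} if they reach a common final node. Every node of $H$ is reached from an initial node and reaches a final one. Hence any two initial nodes that reach the same node of $H$ are related. Also, the two ends of an arc of $H$ are reached from a common initial node. An undirected path from an initial node $(u,1)$ to a final node $(v,e)$ therefore yields a sequence of initial nodes, each related to the next, that starts at $(u,1)$ and ends at a node that reaches $(v,e)$. Thus $(u,v)\in(RR^{-1})^*R=R(R^{-1}R)^*$.
\end{proof}

\noindent\textbf{The final query}. To a dissection of a marked tree $T$ we associate a conjunctive query. It has a variable $x_u$ for each joint $u$, and its answer variables are those of the marks. Each piece contributes one conjunct:
\begin{itemize}
\item a letter $\ell$ from $u$ to $v$ contributes $\ell(x_u,x_v)$;
\item a test $S$ at $u$ contributes $\test_{[S]}(x_u)$;
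\item a uniform block $E$ from $u$ to $v$ contributes $\link_{[T_u],[E]}(x_u,x_v)$.
\end{itemize}
Let $Q$ be the union of these queries over all dissections, with at most $K$ pieces, of accepted trees. Up to renaming of variables, this is a finite union. Let $\Sigma$ consist of all the rules \eqref{r:t1}--\eqref{r:key}.

\begin{proof}[Proof of Theorem~\ref{th:main}, (a)$\Rightarrow$(b) and the quadratic upper bound]
The keys equate only nulls, so $D\cup\Sigma$ always has a model.

\smallskip\noindent\textbf{Completeness}. Every tuple of $q(D)$ is the image of the marks of an accepted tree $T$ under a homomorphism $h:T\to D$. Dissect $T$ by Lemma~\ref{lem:dissect}. The assignment $x_u\mapsto h(u)$ satisfies the conjuncts of letters and tests. For a uniform block $E$ from $u$ to $v$, the segments $T_u$, $E$ and $T_v$ all map to $D$ through $h$, and $[T_u]=[T_v]$. So $(h(u),h(v))\in R_{[T_u],[E]}$, and Lemma~\ref{lem:link} gives the remaining conjuncts.

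\smallskip\noindent\textbf{Soundness}. Take a match in $F(D)$ of the query of a dissection of an accepted tree $T$. For each letter or test of the dissection, an equivalent segment maps to $D$ with its ends at the matched joints. For each block $E_i$ from $u_i$ to $v_i$, Lemma~\ref{lem:link} places the matched pair in $R(R^{-1}R)^{n_i}$ for some $n_i$, where $R=R_{[T_{u_i}],[E_i]}$. Every vertex of this alternating sequence satisfies $\test_{[T_{u_i}]}$. So some segment equivalent to $E_i(T_{v_i}E_i^-T_{u_i}E_i)^{n_i}$ maps to $D$ with its ends at the matched joints.

Glue all these segments at the joints. The resulting marked tree maps to $D$, with its marks sent to the answer of the match. It arises from $T(\mathbf n)$ by replacing pieces with equivalent segments. By Lemma~\ref{lem:iterate} it is accepted, so the answer belongs to $q(D)$.

\smallskip\noindent\textbf{Wardedness and harmlessness}. Nulls occur only in the second position of the predicates $\comp_s$, and these predicates occur in no TGD body. So the TGDs are warded. They have the same triggers with and without the keys, and merging nulls maps the chase of the TGDs onto the full chase. So the keys are harmless.

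\smallskip\noindent\textbf{Size and time}. Every TGD body has a single variable, or two variables joined by an edge of $D$. There are therefore $O(|D|)$ relevant ground TGDs, and $O(|D|)$ facts. Assume, as usual, that vertices are numbered consecutively. We evaluate the Datalog rules by linear-time Horn propagation~\cite{DoGa84}, find the weakly connected components of each graph $H$ by graph search, and output one null per component. This builds $F(D)$ in linear time.

\smallskip\noindent\textbf{Arbitrary traversal queries}. Keep the rules \eqref{r:t1}--\eqref{r:t3}, and add $\test_1(x)\to\mathit{walk}_1(x,x)$ and $\mathit{walk}_s(w,x),\nu(x,y)\to\mathit{walk}_{s\nu}(w,y)$. In $Q$, replace each $\link_{\tau,e}$ by $\mathit{walk}_e$. Completeness holds as before. Soundness now needs only the case $\mathbf n=\mathbf 0$, which does not use zigzag closure. All predicates are at most binary, so there are $O(m^2)$ facts.
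\end{proof}

\begin{corollary}
\label{cor:equivalence}
A binary traversal query whose result is always symmetric and transitive has a linear program as in Theorem~\ref{th:main}(b).
\end{corollary}
\begin{proof}
Let $X\cdot E\cdot Y$ be accepted, with $E$ a block. Then $X\cdot E^2\cdot Y$ and $X\cdot E^3\cdot Y$ are accepted. If both marks lie on the same side of $E$, the tree~\eqref{eq:zigzag} contains $X\cdot E^2\cdot Y$ with the same marks. Otherwise, by symmetry, let the marks be $s$ in $X$ and $t$ in $Y$, and let $s'$ and $t'$ be their copies inside the two tests of~\eqref{eq:zigzag}. That tree contains copies of $X\cdot E^2\cdot Y$ with marks $(s,t')$ and $(s',t)$, and a copy of $X\cdot E^3\cdot Y$ with marks $(s',t')$. Symmetry and transitivity give the answer $(s,t)$.
\end{proof}

\subsection{Deciding the Dichotomy}

\begin{theorem}
\label{th:decide}
Given an MSO formula that is promised to define a traversal query, one can decide whether the query is zigzag-closed and construct a program of optimal size up to a constant factor. For 2RPQs given by nondeterministic finite automata, the decision problem is \textsf{PSPACE}-complete.
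\end{theorem}
\begin{proof}
\textbf{Decidability}. The rank-$d$ type of a finite segment is computable. Closing $1$ and the letters under the three operations therefore yields $M$, with one representative per class.

In Definition~\ref{def:zigzag}, split $X$ at its marks and at the branching vertices of the subtree that connects them to $E$, and do the same for $Y$. Each then consists of at most $4(k+1)$ pieces. Replacing these pieces and $E$ by representatives changes neither the hypothesis nor the conclusion of the definition. So finitely many trees have to be checked.

Likewise, replacing the pieces of a dissection by representatives preserves acceptance and the classes $[T_u]$ at all joints. So $Q$ can be computed from the trees assembled from at most $K$ representatives.

\smallskip\noindent\textbf{Membership in PSPACE}. For a 2RPQ, describe a segment by whether it is a test, whether it is $1$, and the following relation on pairs of an end and a state: one pair is related to another if a walk inside the segment between the two ends can take the automaton from the first state to the second. Walks enter and leave a piece only at its ends. Hence equality of descriptions is admissible, and the three operations are computable in polynomial time on descriptions.

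Call a path $T$, marked at its two ends, \textit{bad} if it is accepted but some $T(\mathbf n)$ is not, for a choice of edge-disjoint uniform blocks oriented along $T$. If $q$ is zigzag-closed, no path is bad, by Lemma~\ref{lem:iterate}. Conversely, suppose that no path is bad. Build $Q$ from dissections of paths only, adding $Q(x,x)\leftarrow\test_1(x)$ if the automaton accepts the empty word. This is complete, because all other answers are witnessed by paths. It is sound, because the soundness proof uses only the acceptance of $T(\mathbf n)$. So (b) holds, and $q$ is zigzag-closed.

A bad path can be guessed from left to right in polynomial space. We store the classes of the prefix $S$ read so far, of the current block, and of the corresponding prefix of $T(\mathbf n)$. We also guess the class of the remaining suffix $S'$, check consecutive guesses against each letter, and require the last guess to be $1$. At the current vertex $u$ we then know the class of $T_u=\langle S^-\rangle\langle S'\rangle$, so we can check that a block is uniform. Each $n_i$ is guessed by repeated multiplication. Savitch's theorem gives membership.

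\smallskip\noindent\textbf{Hardness}. Deciding whether an automaton accepts all words over its alphabet is \textsf{PSPACE}-hard~\cite{MeSt72}. Given an automaton for $L\subseteq B^*$, let $A$ consist of $B$ and two new labels $\#$ and $a$, and let
\[
q\ =\ B^*\#\,a^*\ \cup\ L\,\#\,(A^\pm)^*.
\]
If $L=B^*$, then $q(x,y)$ says that a walk with label in $B^*\#$ starts at $x$ and that $y$ is weakly connected to $x$. Monadic Datalog and the rules of Example~\ref{ex:intro}, taken for every label, compute this in linear size.

If some $w\in B^*$ is not in $L$, take the directed path $w\#a^{n+1}$, cut between consecutive $a$-edges, with its ends as $\mathbf t$. In $Z_{ij}$, the only word of $B^*\#$ that can be read from the first entry of $\mathbf t_{ij}$ is $w\#$, and no directed walk reaches the second entry. So $\mathbf t_{ij}\notin q(Z_{ij})$. As $n$ is arbitrary, Theorem~\ref{th:zigzag} excludes every subquadratic program.
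\end{proof}

\section{The Power and the Limits of EGDs in the Skolem Chase}
\label{sec:skolem}

The results so far hold for all universal models. The two results of this section concern $\sk_\Pi$ only.

\subsection{When EGDs Are Needed}

Call a query \textit{local} if there is a bound, valid for all graphs, on the undirected distance between any two entries of an answer.

\begin{theorem}
\label{th:noegd}
A traversal query is computed by a program $\Pi$ without EGDs and with subquadratic $\sk_\Pi$ if and only if it is local. In that case, monadic Datalog rules suffice.
\end{theorem}
\begin{proof}
If $q$ is local, the subtree that connects the marks of an accepted tree has boundedly many edges. So accepted trees have dissections of bounded size into letters and tests. The queries of these dissections, with the rules \eqref{r:t1}--\eqref{r:t3}, compute $q$.

Conversely, let $\Pi$ have no EGDs, so that distinct Skolem terms are distinct values. Let $T$ be a tree. Suppose that a fact of $F(T)$ mentions, anywhere in its terms, two distinct non-adjacent vertices $u$ and $v$. For $1\le i,j\le N$, rename $u$ to $u_i$ and $v$ to $v_j$ in $T$. The union of these $N^2$ graphs has at most $N|T|$ edges and yields $N^2$ distinct facts. This is impossible if $\sk_\Pi$ is subquadratic. So each fact of $F(T)$ mentions at most the two ends of one edge.

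Now suppose that an answer on $T$ has entries $s$ and $t$ at distance greater than $2\kappa+1$. The facts of a match mention at most $2\kappa$ vertices, so they miss some inner vertex $c$ of the path from $s$ to $t$. Each of these facts mentions vertices from at most one component of $T-c$. Let $T'$ be a disjoint copy of $T$. In all terms of the match, replace the vertices in the component of $s$ by their copies. Each fact either is unchanged or becomes a fact of $F(T')$. We obtain an answer on $T\cup T'$ with entries in both trees, which a traversal query cannot have. So distances within answers are bounded on trees, and hence on all graphs.
\end{proof}

Thus, in the Skolem chase, EGDs lower the exponent from $2$ to $1$ for exactly those traversal queries that are zigzag-closed and not local. Theorem~\ref{th:noegd} fails for cores. If we replace the key of Example~\ref{ex:intro} by TGDs that spread each null along pipes in both directions, the core again keeps one null per component.

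\subsection{Directed Cycles}

The results above leave two questions open. Is the quadratic cost due only to the non-recursive final query? And does Corollary~\ref{cor:equivalence} extend to strong connectivity, an equivalence relation whose witnesses are cycles? For the Skolem chase, both answers are negative. The proof uses least supports, as in~\cite{BKL14}, and the familiar role of the rational order as a template for acyclicity~\cite{BoDa13}.

\begin{theorem}
\label{th:scc}
Let $\Pi$ compute the Boolean query ``there is a directed cycle'', or the binary query ``$x$ and $y$ are in the same strongly connected component''. Then $\sk_\Pi(m)=\Omega(m^2)$.
\end{theorem}
\begin{proof}
Suppose that $\sk_\Pi$ is subquadratic, and let $n=2\kappa+2$. Colour the rationals by $\mathbb Z_n$ so that every colour is dense. Let $G$ be the infinite graph on $\mathbb Q$ that has an edge from $x$ to $y$ whenever $x<y$ and the colour of $y$ is that of $x$ plus one. It has no directed cycle and, as $n\ge4$, no triangle. Let $\Gamma$ be the group of increasing, colour-preserving bijections of $\mathbb Q$. By the back-and-forth method, every increasing, colour-preserving bijection between finite sets extends to an element of $\Gamma$.

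Define $F(G)$ as for finite graphs. It satisfies $\Sigma$, and $\Gamma$ acts on it by automorphisms. Derivations are finite, so $F(G)$ identifies no two constants, and every answer to $Q$ on $F(G)$ that consists of vertices is an answer on a finite acyclic graph.

\smallskip\noindent\textbf{Least supports}. A finite set $S\subseteq\mathbb Q$ \textit{supports} a value or fact $z$ if every $\gamma\in\Gamma$ that fixes $S$ pointwise fixes $z$. The vertices in any terms that represent $z$ form a support. We show that if $S$ and $S'$ support $z$ and $a\in S\setminus S'$, then $S_0=S\setminus\{a\}$ supports $z$.

Let $I$ be the set of points that have the colour of $a$ and the same position as $a$ relative to $S_0$. For $x\in I$, put $z_x=\gamma z$, where $\gamma$ fixes $S_0$ pointwise and sends $a$ to $x$. This is well defined because $S$ supports $z$. For $a'\in I$ slightly above $a$, we can choose $\gamma$ to fix $S'$ as well, so $z_{a'}=z_a$. Any pair $x<x'$ in $I$ is the image of $(a,a')$ under an element of $\Gamma$ that fixes $S_0$, so $z_x=z_{x'}$. Hence $S_0$ supports $z$.

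It follows that $z$ has a least support $\supp(z)$. We have $\supp(\gamma z)=\gamma\,\supp(z)$, and the support of a fact contains the supports of its arguments.

\smallskip\noindent\textbf{Every fact is supported by an edge}. Suppose that the support of a fact $\varphi$ contains distinct non-adjacent vertices $u$ and $v$. Let $D_0\subseteq G$ be a finite graph that derives $\varphi$ and contains the vertices of $\supp(\varphi)$. Choose $u_1,\dots,u_N$ of the colour of $u$ and $v_1,\dots,v_N$ of the colour of $v$. If they are close enough to $u$ and $v$ respectively, there are $\gamma_{ij}\in\Gamma$ that send $(u,v)$ to $(u_i,v_j)$ and fix the other vertices of $D_0$.

The graph $D_N=\bigcup_{i,j}\gamma_{ij}D_0$ has at most $N|D_0|$ edges. The $N^2$ facts $\gamma_{ij}\varphi$ have different supports, and all lie in the image of $F(D_N)$. This contradicts our assumption. So the support of a fact is a clique of $G$, and is therefore contained in an edge.

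\smallskip\noindent\textbf{Closing the cycle}. Let $J$ be the image of $F(G)$ under the map that sends each value to its $\Gamma$-orbit. The orbits of vertices are the $n$ colours, and the image of $G$ is a directed cycle $D$ on them. Each rule constant is an orbit by itself. We regard all other orbits as nulls.

We claim that every match of at most $\kappa$ atoms in $J$ is the image of a match in $F(G)$. For each atom, choose a fact of $F(G)$ that projects to its image, and an edge that supports this fact. The edges use at most $2\kappa$ colours, so some colour $c$ is unused. Choose points $w_1<\dots<w_{n-1}$ such that $w_i$ has colour $c+i$. Each chosen edge can be moved by $\Gamma$ to some $(w_i,w_{i+1})$. Moving the facts accordingly, we may assume that all are supported by $V=\{w_1,\dots,w_{n-1}\}$.

Let $z$ and $\gamma z$ be arguments of these facts that lie in the same orbit. Then $\gamma$ maps $\supp(z)\subseteq V$ into $V$. The points of $V$ have different colours, so $\gamma$ fixes $\supp(z)$ pointwise, and $\gamma z=z$. Hence the chosen facts agree on shared variables, which proves the claim.

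Every match of a rule body in $J$ thus comes from $F(G)$, where the head holds, and the head projects back to $J$. So $J$ is a model of $D\cup\Sigma$. Since $D$ is a cycle, $Q$ is true on $J$ or, for the binary query, returns a pair of distinct vertices. By the claim, the same happens on $F(G)$, and so on a finite acyclic graph. This is a contradiction.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For traversal queries, the proposal to replace transitive closure by unification has an exact answer. It succeeds for the zigzag-closed queries, and there harmless keys already give a linear materialization. For all other traversal queries, no set of TGDs and EGDs improves on the quadratic size of plain Datalog. A reasoner can decide which case applies and generate an optimal program.

Three questions remain. We do not know whether Theorem~\ref{th:scc} holds for cores. We have not classified conjunctions of path queries whose atoms form cycles. Finally, our lower bounds rely on preservation under homomorphisms, so programs with negation, a built-in order or aggregation need different arguments.

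\end{document}
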